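# The Complexity of Optimal Directional Noise Under Matrix-Valued Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix-Variate Gaussian (MVG) mechanism leaves two covariance matrices to be chosen. Chanyaswad, Dytso, Poor and Mittal proposed choosing them to maximize the power-to-noise ratio (PNR). We ask whether this choice can be computed. Consider the covariance query on $\ell_s$-bounded records, with equal row and column covariances and the exact privacy condition. Assuming P ≠ NP, we determine the best polynomial-time approximation ratio for log PNR over the whole range $1\le s\le\infty$. For $2\le s\le4$ it is $\gamma_{s'}^4$, where $\gamma_{s'}$ is the $L_{s/(s-1)}$ norm of a standard Gaussian. This value falls from $1$ at $s=2$ to about $0.574$ at $s=4$. For $s<2$ and for $s>4$, no constant ratio is possible. We also classify the design problem under all Schatten-norm precision budgets. The original max-PNR problem turns out to be a convex program after a change of variables, while the trace-norm version introduced to simplify it is NP-hard to approximate within any constant.

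## 1 Introduction

Adding Gaussian noise is a standard way to achieve differential privacy [2]. When the query is a matrix, the MVG mechanism of Chanyaswad et al. [1] draws this noise with a row-wise covariance $\Sigma$ and a column-wise covariance $\Psi$. Many pairs $(\Sigma,\Psi)$ give the same privacy, so the noise can be steered away from the informative parts of the answer. This is called *directional noise*.

To select a pair, [1] models the answer as a random matrix with a known covariance $K$ and maximizes
$$\mathrm{PNR}=\frac{\det(K+\Psi\otimes\Sigma)}{\det(\Psi\otimes\Sigma)}.$$
For a Gaussian signal, $\log\mathrm{PNR}$ is twice the mutual information between the true and the released answers. With one covariance fixed, the objective is concave in the inverse of the other. With both free, the noise covariance ranges over the nonconvex set of Kronecker products.

In this work, we ask: *when can the best directional noise be found efficiently?* The answer depends sharply on how the records are bounded. Our contributions are the following.

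- We determine the approximation threshold for the covariance query with $\Sigma=\Psi$ (Theorem 6 and Table 1). A constant ratio is achievable exactly when the records are bounded in $\ell_s$ with $2\le s\le4$.
- In that range, we reach the threshold with noise directions along the standard basis. No efficient way of choosing other directions has a better worst-case guarantee.
- Under a budget on $\|\Sigma^{-1}\|_p\|\Psi^{-1}\|_q$, we show that the problem is solvable in polynomial time if $1/p+1/q\le1$, and NP-hard to approximate within any constant otherwise (Theorems 4 and 5). Problems 1 and 2 of [1] are the cases $p=q=2$ and $p=q=1$.

| Records bounded in $\ell_s$ | $1\le s<2$ | $s=2$ | $s=3$ | $s=4$ | $4<s\le\infty$ |
|---|---|---|---|---|---|
| Threshold | 0 | 1 | ≈ 0.669 | ≈ 0.574 | 0 |

*Table 1: Approximation thresholds for the covariance query, assuming P ≠ NP. The case $s=\infty$ is that of features with bounded ranges.*

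## 2 Prior Works

### 2.1 Matrix-Valued Noise

Chanyaswad et al. [1, Section 7] pose the max-PNR problem under a Frobenius budget and leave it unsolved. They pass to a trace budget and apply water-filling to $\Psi\otimes\Sigma$ as a whole. The result need not be a Kronecker product (Remark 2). Yang et al. [4], following Balle and Wang [3], give the exact privacy condition. They show that i.i.d. noise is optimal when only the Frobenius sensitivity is known, which parallels our case $s=2$.

### 2.2 Optimized Gaussian Mechanisms

The matrix mechanism [5] optimizes an unstructured covariance. Nikolov and Tang [6] do so for general domains, and obtain constant-factor algorithms for the error of unbiased noise on all $\ell_s$ balls with $s\ge2$. McKenna et al. [7] optimize Kronecker-structured strategies numerically, without a general approximation guarantee.

### 2.3 Operator Norms

For weak signals, the objective becomes the bilinear form $\operatorname{tr}[K(\Psi^{-1}\otimes\Sigma^{-1})]$. Its maximum under a Schatten budget is a mixed norm of a completely positive map. Such norms are tractable when $1/p+1/q\le1$; see [11, 12] for nonnegative matrices and [13] for completely positive maps. Theorem 4 extends this to all signal strengths through the concavity theorem of Lieb and Ando [8, 9].

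For $p=q=1$, exact optimization of the bilinear form is NP-hard [14], and constant-factor hardness follows from the Exponential Time Hypothesis [15]. Further exact cases are shown NP-hard in [13]. Bhattiprolu et al. [16] describe the obstacle to gadget reductions when $1/p+1/q>1$: a solution can spend its whole budget on a few vertices. Our reduction uses the logarithm to penalize such solutions, so it makes no claim about the bilinear problem. From [16], which builds on [17], we also take a hardness theorem and the idea of using Euclidean sections in a reduction.

To our knowledge, no earlier work gives an approximation threshold for the design of Kronecker-structured noise.

## 3 Background

### 3.1 The MVG Mechanism

The mechanism releases $f(X)+Z$ with $Z\sim\mathcal{MVG}_{m,n}(0,\Sigma,\Psi)$, meaning $\operatorname{vec}Z\sim\mathcal N(0,\Psi\otimes\Sigma)$. We work with the *precisions* $A=\Sigma^{-1}$ and $B=\Psi^{-1}$, and write
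$$|V|_{A,B}^2=\operatorname{tr}(V^TAVB)=(\operatorname{vec}V)^T(B\otimes A)\operatorname{vec}V.$$
There is a number $\mu=\mu(\epsilon,\delta)$ such that the mechanism is $(\epsilon,\delta)$-differentially private if and only if
$$|f(X)-f(X')|_{A,B}\le\mu\quad\text{for all neighboring }X,X'\tag{1}$$
(see [3] and [4, Lemma 3]). We allow singular precisions as limits.

For a matrix, $\|\cdot\|_p$ is the Schatten norm and $\operatorname{diag}A$ is the vector of diagonal entries. A *density matrix* is a positive semi-definite (PSD) matrix of trace one. We write $s'$ for the exponent conjugate to $s$, and $\gamma_r=(\mathbb E|g|^r)^{1/r}$ for $g\sim\mathcal N(0,1)$. All exponents are fixed rationals or $\infty$.

### 3.2 Power-to-Noise Ratio

For a public signal covariance $K\succeq0$, let
$$F_K(J)=\log\det(I+K^{1/2}JK^{1/2}),\qquad U_K(A,B)=F_K(B\otimes A)=\log\mathrm{PNR}.$$

**Lemma 1.** *The following hold for $J\succeq0$.*

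*(a) $F_K$ is concave and increasing, and $F_K(cJ)\ge cF_K(J)$ for $0\le c\le1$.*

*(b) $\log(1+\operatorname{tr}KJ)\le F_K(J)\le\operatorname{tr}KJ$.*

*(c) If $K=\sum_t\lambda_t\operatorname{vec}V_t(\operatorname{vec}V_t)^T$ with $\lambda_t\ge0$, then $U_K(A,B)\le\sum_t\log(1+\lambda_t|V_t|_{A,B}^2)$. Equality holds if $A,B$ are diagonal and the $V_t$ have disjoint supports.*

*Proof.* Part (a) follows from the concavity and monotonicity of $\log\det$, with $F_K(0)=0$. Part (b) follows by passing to eigenvalues. For (c), we have $U_K=\log\det(I+G)$, where $G$ is the Gram matrix of the $\sqrt{\lambda_t}V_t$ with respect to $|\cdot|_{A,B}$. Apply Hadamard's inequality. In the equality case, $G$ is diagonal. ∎

A *$\rho$-approximation* is a deterministic polynomial-time algorithm that, given a rational $K$, returns feasible rational precisions of value at least $\rho$ times the optimum.

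### 3.3 Relevant Theorems

**Theorem 1** (Lieb [8], Ando [9]). *If $a,b\ge0$ and $a+b\le1$, then $(X,Y)\mapsto Y^b\otimes X^a$ is jointly concave, in the PSD order, on pairs of PSD matrices.*

A *unique game* is a bipartite multigraph, without isolated vertices, with a permutation $\pi_e$ of $[R]$ on each edge $e=(u,v)\in E$. A labeling $\ell$ satisfies $e$ if $\ell(v)=\pi_e(\ell(u))$. The *value* is the largest fraction of edges that one labeling satisfies.

**Theorem 2** (Khot–Minzer–Safra [18]). *For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1/3$ (YES) from those of value at most $\eta$ (NO).*

**Theorem 3** (Bhattiprolu et al. [16, Theorem 3.1]). *Fix $1\le r<2$ and a small $\xi>0$. Given a rational subspace $\mathcal S\subseteq\mathbb R^n$, it is NP-hard to distinguish the following cases.*

- *YES: $\mathcal S$ contains a vector in $\{\pm1\}^n$.*
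- *NO: $\|z\|_r\le(\gamma_r+\xi)\,n^{1/r-1/2}\|z\|_2$ for all $z\in\mathcal S$.*

Here $\mathcal S$ is the fixed space of the rational matrix constructed in [16]. Theorems 2 and 3 are both unconditional.

## 4 Directional Noise Under a Precision Budget

### 4.1 Definitions

**Problem 1.** Fix $p,q\in[1,\infty]$. Given $K$, maximize $U_K(A,B)$ over $A,B\succeq0$ with $\|A\|_p\|B\|_q\le1$.

Any other budget can be absorbed into $K$. By rescaling and monotonicity, we may assume $\|A\|_p=\|B\|_q=1$.

### 4.2 Analysis for $1/p+1/q\le1$

**Theorem 4.** *If $1/p+1/q\le1$, Problem 1 can be solved within a factor $1-\eta$ in time polynomial in the input size and $\log(1/\eta)$. This remains true if we require $A,B$ to be diagonal, or $A=B$ when $p=q$, or both.*

*Proof.* Write $A=X^{1/p}$ and $B=Y^{1/q}$ with density matrices $X,Y$. For an infinite exponent this means the identity, which is optimal by monotonicity. By Theorem 1 and Lemma 1(a),
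$$\phi(X,Y)=F_K(Y^{1/q}\otimes X^{1/p})$$
is jointly concave. The optional requirements are linear in $(X,Y)$.

Since $\phi\ge0$, mixing with $(I/m,I/n)$ shows that imposing $X\succeq\eta I/m$ and $Y\succeq\eta I/n$ loses at most a factor $1-\eta$. On this set, $\phi$ and its gradient can be evaluated to any precision in polynomial time. The optimum is at least $\log(1+\operatorname{tr}K/(mn))$ by Lemma 1(b), so additive accuracy with polynomially many bits gives the required relative accuracy. Apply the ellipsoid method [19], round $A$ and $B$ to nearby feasible rational matrices, and rescale $\eta$. ∎

**Remark 1.** Ando's characterization of the matrix geometric mean [9, 10] makes the case $p=q=2$ explicit. One maximizes $F_K(J)$ over $J\succeq0$ and density matrices $X,Y$ subject to
$$\begin{pmatrix}Y\otimes I&J\\J&I\otimes X\end{pmatrix}\succeq0.$$
The largest feasible $J$ is $Y^{1/2}\otimes X^{1/2}$. This determinant maximization therefore solves Problem 1 of [1].

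### 4.3 Analysis for $1/p+1/q>1$

The next lemma constrains only the diagonals of $A$ and $B$, which will let us reuse it in Section 5.

**Lemma 2.** *Fix $p,q\ge1$ with $1/p+1/q>1$, and a small $\xi>0$. Given rational matrices $V_1,\dots,V_N$ with disjoint supports and rational weights $\lambda_t>0$, it is NP-hard to distinguish the following cases.*

- *YES: Some diagonal $A,B\succeq0$ with $\|A\|_p=\|B\|_q=1$ have $\lambda_t|V_t|_{A,B}^2\ge1$ for at least $N/3$ indices $t$.*
- *NO: All $A,B\succeq0$ with $\|\operatorname{diag}A\|_p\le1$ and $\|\operatorname{diag}B\|_q\le1$ have $\sum_t\log(1+\lambda_t|V_t|_{A,B}^2)\le\xi N$.*

*Proof.* Both exponents are finite. We reduce from Theorem 2, with $\eta$ chosen at the end.

*The construction.* Take a prime $Q\ge\max\{2^R|E|,R^4/\eta^2\}$ of polynomial size. Give each pair $(e,\zeta)\in E\times\{\pm1\}^R$ its own color $c(e,\zeta)\in\mathbb F_Q$. For a color $c$, join $\alpha\in\mathbb F_Q^2$ to $\beta\in\mathbb F_Q^2$ when
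$$\alpha_1+\beta_1+\alpha_2\beta_2=c.$$
This point–line incidence graph is $Q$-regular. Distinct $\alpha,\alpha'$ have one common neighbor if $\alpha_2\ne\alpha_2'$ and none otherwise, so its second singular value is at most $\sqrt Q$. Hence, for functions $\varphi,\chi$ with values in $[-1,1]$,
$$\big|\mathbb E_{\alpha\sim\beta}\,\varphi(\alpha)\chi(\beta)-\mathbb E\varphi\,\mathbb E\chi\big|\le Q^{-1/2}.\tag{2}$$

Index the rows by triples $(u,\alpha,\sigma)$ and the columns by triples $(v,\beta,\tau)$, where $u,v$ are left and right vertices and $\sigma,\tau\in[R]$. Create one index $t=(e,\zeta,\alpha,\beta)$ whenever $\alpha\sim\beta$ in color $c(e,\zeta)$. For $e=(u,v)$, let $V_t$ have the entry $\zeta_\sigma$ at position
$$\big((u,\alpha,\sigma),\,(v,\beta,\pi_e(\sigma))\big),\qquad\sigma\in[R],$$
and zeros elsewhere. The pair $(\alpha,\beta)$ determines $t$, so the supports are disjoint.

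For a uniformly random $t$, the pair $(u,\alpha)$ occurs with probability $\omega_u=\deg(u)/(|E|Q^2)$. Define $\omega_v$ likewise. Let $\lambda_t$ be a rational number between $\omega_u^{-1/p}\omega_v^{-1/q}$ and twice that value.

*The YES case.* Let $\ell$ satisfy a third of the edges. Give $A$ the diagonal entry $\omega_u^{1/p}$ at each $(u,\alpha,\ell(u))$, and give $B$ the diagonal entry $\omega_v^{1/q}$ at each $(v,\beta,\ell(v))$. Set all other entries to zero. Both norms equal one, and $\lambda_t|V_t|_{A,B}^2\ge1$ whenever $\ell$ satisfies the edge of $t$.

*The NO case: large blocks.* Let $A^{u,\alpha}$ be the $R\times R$ diagonal block of $A$ at $(u,\alpha)$, multiplied by $\omega_u^{-1/p}$. Define $B^{v,\beta}$ likewise, and put
$$x=\|\operatorname{diag}A^{u,\alpha}\|_p,\qquad y=\|\operatorname{diag}B^{v,\beta}\|_q.$$
Then $\mathbb E_tx^p\le1$ and $\mathbb E_ty^q\le1$, so $\mathbb E_t(x+y)\le2$. The matrices $\hat A^{u,\alpha}=A^{u,\alpha}/(1+x)$ and $\hat B^{v,\beta}=B^{v,\beta}/(1+y)$ are PSD with entries in $[-1,1]$. We have $\lambda_t|V_t|_{A,B}^2\le2(1+x)(1+y)h_t$, where
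$$h_t=\sum_{\sigma,\tau}\zeta_\sigma\zeta_\tau\,\hat A^{u,\alpha}_{\sigma\tau}\,\hat B^{v,\beta}_{\pi_e(\sigma)\pi_e(\tau)}\ge0.$$
For every $L\ge1$, it follows that
$$\log(1+\lambda_t|V_t|_{A,B}^2)\le2(1+L)^2h_t+2(x+y)/\sqrt L.\tag{3}$$
Indeed, let $z=\max\{x,y\}$. If $z\le L$, the first term suffices. If $z>L$, the left side is at most $2\log(1+z)+2h_t$, and $\log(1+z)\le\sqrt z\le z/\sqrt L$.

*The NO case: off-diagonal entries.* Let $a_u=\mathbb E_\alpha\operatorname{diag}\hat A^{u,\alpha}$ and $b_v=\mathbb E_\beta\operatorname{diag}\hat B^{v,\beta}$, so that $\|a_u\|_p\le1$ and $\|b_v\|_q\le1$. For fixed $(e,\zeta)$, apply (2) to each of the $R^2$ terms of $h_t$. Averaging over $\zeta$ then removes the terms with $\sigma\ne\tau$. Since $R^2/\sqrt Q\le\eta$,
$$\mathbb E_th_t\le\eta+\mathbb E_e\sum_\sigma z_{e,\sigma},\qquad z_{e,\sigma}=a_u(\sigma)\,b_v(\pi_e(\sigma)).\tag{4}$$

*The NO case: decoding.* Put $\theta=(1/p+1/q)^{-1}<1$, $r=\max\{p,q\}$ and $z_e=\max_\sigma z_{e,\sigma}$. Hölder's inequality gives $\sum_\sigma z_{e,\sigma}^\theta\le1$, and hence $\sum_\sigma z_{e,\sigma}\le z_e^{1-\theta}$.

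Label the vertices independently, giving $u$ the label $\sigma$ with probability at least $a_u(\sigma)^p$, and $v$ the label $\tau$ with probability at least $b_v(\tau)^q$. Edge $e$ is satisfied with probability at least $z_e^r$. Thus $\mathbb E_ez_e^r\le\eta$. By Jensen's inequality, (3) and (4),
$$\frac1N\sum_t\log(1+\lambda_t|V_t|_{A,B}^2)\le2(1+L)^2\big(\eta+\eta^{(1-\theta)/r}\big)+\frac4{\sqrt L}.$$
Choose $L$, and then $\eta$, to make the right side at most $\xi$. ∎

**Theorem 5.** *If $1/p+1/q>1$, it is NP-hard to approximate the optimum of Problem 1 within any constant factor.*

*Proof.* Take $K=\sum_t\lambda_t\operatorname{vec}V_t(\operatorname{vec}V_t)^T$ from Lemma 2, and apply Lemma 1(c). In the YES case the optimum is at least $(N/3)\log2$. In the NO case it is at most $\xi N$, because $\|\operatorname{diag}A\|_p\le\|A\|_p$ and likewise for $B$. ∎

**Remark 2.** This does not conflict with the closed form for $p=q=1$ in [1, Theorem 7], whose proof drops the Kronecker constraint. For example, take $K=\operatorname{diag}(1,\frac12)\otimes\operatorname{diag}(1,\frac12)$ and budget $11$. The formula returns the precision $\operatorname{diag}(4,3,3,1)$, which is not a Kronecker product of $2\times2$ matrices because $4\cdot1\ne3\cdot3$. The issue does not arise when $\Psi$ is fixed, as in the max-PNR experiment of [1].

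## 5 Directional Noise for the Covariance Query

### 5.1 Definitions

We now replace the precision budget by the exact condition (1). Let $f(X)=XX^T$, where each column $x\in\mathbb R^m$ of $X$ is a record with $\|x\|_s\le1$. Neighboring datasets differ by adding or removing a record. We use *equi-modal* noise, $A=B$, as recommended in [1] for symmetric queries.

Since $|xx^T|_{A,A}=x^TAx$, the mechanism is private exactly when
$$\nu_s(A):=\max_{\|x\|_s\le1}x^TAx\le\mu.$$
Rescaling $K$ by $\mu^2$ reduces to the case $\mu=1$.

**Problem 2.** Fix $s\in[1,\infty]$. Given the covariance $K$ of a random symmetric matrix, maximize $U_K(A,A)$ over $A\succeq0$ with $\nu_s(A)\le1$.

Every such $K$ arises from a random dataset. Indeed, a bounded random symmetric matrix with covariance $K$ becomes PSD after a fixed shift, and every PSD matrix is a value of $f$.

**Theorem 6 (Main theorem).** *Assume P ≠ NP. The supremum of the ratios $\rho$ for which Problem 2 has a $\rho$-approximation is*
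$$\rho^*(s)=\begin{cases}\gamma_{s'}^4,&2\le s\le4,\\0,&1\le s<2\ \text{ or }\ 4<s\le\infty.\end{cases}$$

For $s=2$, the constraint is $A\preceq I$, so $A=I$ is optimal. Theorems 7–10 cover the remaining cases. For $s>2$, we write
$$p=\frac{s}{s-2},\qquad\gamma=\gamma_{s'},$$
with $p=1$ when $s=\infty$. Note that $p\ge2$ exactly when $s\le4$.

### 5.2 An Algorithm for $2<s\le4$

Part (b) of the next lemma is a known form of the little Grothendieck inequality (cf. [11, 16]). We include the short proof.

**Lemma 3.** *Let $s>2$ and $A\succeq0$.*

*(a) $\|\operatorname{diag}A\|_p\le\nu_s(A)$, with equality for diagonal $A$.*

*(b) If $s<\infty$, there is a diagonal $D\succeq A$ with $\|D\|_p\le\gamma^{-2}\nu_s(A)$.*

*Proof.* For (a), randomizing the signs of $x$ gives $\sum_iA_{ii}x_i^2\le\nu_s(A)$ whenever $\|x\|_s\le1$. Both claims follow because $p$ is conjugate to $s/2$.

For (b), the minimization over $D$ is strictly feasible, so duality gives
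$$\min\{\|D\|_p:D\succeq A,\ D\text{ diagonal}\}=\max\{\operatorname{tr}AM:M\succeq0,\ \|\operatorname{diag}M\|_{s/2}\le1\}.$$
Write a feasible $M$ as $M_{ij}=r_ir_j\langle w_i,w_j\rangle$, with unit vectors $w_i$ and $\|r\|_s\le1$. For a standard Gaussian vector $g$, set
$$x_i=r_i\operatorname{sign}(\langle g,w_i\rangle)\,|\langle g,w_i\rangle|^{s'-1}.$$
Then $\mathbb E\|x\|_s^s\le\gamma^{s'}$, so $\mathbb E\|x\|_s^2\le\gamma^{2s'/s}$. Also $\mathbb E[x_ig]=\gamma^{s'}r_iw_i$, so Bessel's inequality gives $\mathbb E\,xx^T\succeq\gamma^{2s'}M$. Therefore
$$\gamma^{2s'}\operatorname{tr}AM\le\mathbb E\,x^TAx\le\gamma^{2s'/s}\nu_s(A).$$
Finally, $2s'-2s'/s=2$. ∎

> **Algorithm 1: Max-PNR equi-modal noise.**
>
> **Input:** the dataset $X$, a public $K$, the exponent $s\in(2,4]$, the level $\mu=\mu(\epsilon,\delta)$, and an accuracy $\eta$.
>
> 1. For a probability vector $\theta$, let $A_\theta=\mu\operatorname{diag}(\theta_1^{1/p},\dots,\theta_m^{1/p})$.
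> 2. Find a positive $\theta$ that maximizes the concave function $U_K(A_\theta,A_\theta)$ within a factor $1-\eta$.
> 3. Draw $Z\sim\mathcal{MVG}_{m,m}(0,A_\theta^{-1},A_\theta^{-1})$.
>
> **Output:** $XX^T+Z$.

**Theorem 7.** *For $2<s\le4$, Algorithm 1 is $(\epsilon,\delta)$-differentially private, and its choice of precision is a $(1-\eta)\gamma^4$-approximation for Problem 2.*

*Proof.* Normalize $\mu=1$. Lemma 3(a) gives $\nu_s(A_\theta)=1$, which proves privacy. Since $p\ge2$, Theorem 4 carries out Step 2 in polynomial time.

Let $A$ be optimal, and take $D$ from Lemma 3(b). The diagonal matrix $\gamma^2D$ is feasible, and $D\otimes D\succeq A\otimes A$. By Lemma 1(a),
$$U_K(\gamma^2D,\gamma^2D)=F_K(\gamma^4D\otimes D)\ge\gamma^4U_K(A,A).\qquad∎$$

### 5.3 Optimality of the Ratio

**Theorem 8.** *Let $2<s\le4$. If Problem 2 has a $\rho$-approximation with $\rho>\gamma^4$, then P = NP.*

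*Proof.* We use the algorithm as a separation oracle to decide the problem of Theorem 3 with $r=s'$. Choose small positive rationals $\xi,\kappa$ with
$$\sqrt{\rho(1-\xi)}\,(\gamma+\xi)^{-2}-\xi\ge1+2\kappa.$$
We may assume $\mathcal S\ne\{0\}$. Let $\Pi$ be the orthogonal projector onto $\mathcal S$, and let $\mathcal D$ be the set of density matrices with range in $\mathcal S$. Put
$$L=\lceil n/\xi^2\rceil,\qquad m=nL,\qquad w=m^{-1/p}.$$
Since $p\ge2$, we have $1/L\le\xi w$. Fix a rational $w'\in[(1+\kappa)w,(1+2\kappa)w]$.

*The test.* Given a rational $M\in\mathcal D$, let $M'=(I_L\otimes M)/L$. Let $K$ be $\xi$ times the covariance of $(Z+Z^T)/2$, where $Z\sim\mathcal{MVG}_{m,m}(0,M',M')$. Writing $t(A)=\operatorname{tr}AM'$, we have
$$\operatorname{tr}[K(A\otimes A)]=\frac\xi2\big(t(A)^2+\operatorname{tr}(AM'AM')\big).$$
Every feasible $A$ satisfies $A\preceq I$, because $\|x\|_s\le\|x\|_2$. Hence $t(A)\le1$ and $0\le\operatorname{tr}(AM'AM')\le t(A)/L$. The displayed trace is thus at most $\xi$, and Lemma 1(b) gives
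$$(1-\xi)\frac\xi2\,t(A)^2\le U_K(A,A)\le\frac\xi2\Big(t(A)+\frac1L\Big)^2.\tag{5}$$

Run the algorithm on $K$ to obtain $A$. Let $\bar A$ be the average of its $L$ diagonal blocks, so that $t(A)=\operatorname{tr}\bar AM$. We say that $M$ *passes* if $\operatorname{tr}\bar AM\ge w'$.

*In the NO case, every $M$ passes.* By duality, $\|\Pi x\|_2^2\le(\gamma+\xi)^2n^{1/p}\|x\|_s^2$ for $x\in\mathbb R^n$. Hölder's inequality across the $L$ blocks then shows that
$$A^*=w(\gamma+\xi)^{-2}\,I_L\otimes\Pi$$
is feasible. It has $t(A^*)=w(\gamma+\xi)^{-2}$. The approximation guarantee and (5) give
$$t(A)\ge\sqrt{\rho(1-\xi)}\;t(A^*)-1/L\ge(1+2\kappa)w\ge w'.$$

*In the YES case, a failing $M$ can be found.* Let $z\in\mathcal S$ be a sign vector, and put $M^*=zz^T/n\in\mathcal D$. Let $x\in\mathbb R^m$ consist of $L$ copies of $z$ with independent random signs. For every feasible $A$,
$$m\operatorname{tr}\bar AM^*=\mathbb E\,x^TAx\le m^{2/s}=mw.$$
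So whenever $M$ passes, $\operatorname{tr}[\bar A(M-M^*)]\ge\kappa w\ge\kappa/m$. Also $\|\bar A\|_2^2\le m$. Therefore
$$\Big\|M-\frac\kappa{m^2}\bar A-M^*\Big\|_2^2\le\|M-M^*\|_2^2-\frac{\kappa^2}{m^3}.$$

Start from $M=\Pi/\operatorname{tr}\Pi$. While $M$ passes, replace it by a rational point of $\mathcal D$ within distance $\kappa^2/(8m^3)$ of the Euclidean projection of $M-\kappa\bar A/m^2$ onto $\mathcal D$. Such a point can be taken proportional to $\Pi YY^T\Pi$, where $Y$ is the square root of the projection rounded to a fixed grid. Bit lengths therefore stay polynomial.

Projection does not increase the distance to $M^*$, and $\mathcal D$ has diameter at most $\sqrt2$. Each round thus lowers $\|M-M^*\|_2^2$ by at least $\kappa^2/(2m^3)$, so at most $4m^3/\kappa^2$ rounds can pass.

The iteration does not use $M^*$. Running it for one more round than this bound, and answering YES if some test fails, decides the problem in polynomial time. ∎

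### 5.4 Analysis for $s>4$

**Theorem 9.** *For $4<s\le\infty$, it is NP-hard to approximate the optimum of Problem 2 within any constant factor.*

*Proof.* Here $p<2$, so Lemma 2 applies with $q=p$. Set
$$W_t=\begin{pmatrix}0&V_t\\V_t^T&0\end{pmatrix},\qquad K=\sum_t\lambda_t\operatorname{vec}W_t(\operatorname{vec}W_t)^T.$$

In the YES case, the diagonal matrix $C=(A\oplus B)/2$ is feasible by Lemma 3(a), and $|W_t|_{C,C}^2=\frac12|V_t|_{A,B}^2$. Lemma 1(c) gives $U_K(C,C)\ge(N/3)\log(3/2)$.

In the NO case, let $C$ be feasible, with diagonal blocks $A$ and $B$. Their diagonals have $\ell_p$ norm at most one, by Lemma 3(a). The triangle inequality gives $|W_t|_{C,C}\le2|V_t|_{A,B}$. Hence $U_K(C,C)\le4\xi N$ by Lemma 1(c). ∎

### 5.5 Analysis for $s<2$

For $s<2$, a direct sum of feasible precisions is feasible, because $\sum_u\|x_u\|_s^2\le\|x\|_s^2$ for any division of $x$ into blocks. Different coordinates therefore do not compete for precision. The next lemma shows that random subspaces do.

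**Lemma 4.** *For $1\le s<2$ and every $R$, there are an integer $k$ and rational PSD $k\times k$ matrices $P_\sigma,H_\sigma$, for $\sigma\in[R]$, such that*
$$\sum_\sigma P_\sigma\preceq I/k,\qquad\nu_s(H_\sigma)\le1,\qquad\operatorname{tr}H_\sigma P_\sigma\ge1/144.$$

*Proof.* Let $k=Rh$, and split a $k\times k$ standard Gaussian matrix $G$ into $k\times h$ blocks $G_\sigma$. The Chevet–Gordon inequality [20] gives
$$\mathbb E\|G\|_{2\to2}\le2\sqrt k,\qquad\mathbb E\|G_\sigma\|_{2\to s'}\le\sqrt h+\mathbb E\|g\|_{s'},$$
where $g$ is standard Gaussian in $\mathbb R^k$. Since $s'>2$, the last term is $o(\sqrt h)$ as $h\to\infty$ with $R$ fixed. Both operator norms are $1$-Lipschitz functions of $G$. For large $h$, Gaussian concentration therefore gives, with positive probability,
$$\|G\|_{2\to2}<3\sqrt k,\qquad\|G_\sigma\|_{2\to s'}<2\sqrt h,\qquad\operatorname{tr}G_\sigma^TG_\sigma>kh/2\qquad\text{for all }\sigma.$$
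These inequalities are strict, so some rational $G$ satisfies them. Put
$$P_\sigma=\frac{G_\sigma G_\sigma^T}{9k^2},\qquad H_\sigma=\frac{G_\sigma G_\sigma^T}{4h}.$$
The first claim follows from the bound on $G$. The second follows from $\|G_\sigma^T\|_{s\to2}=\|G_\sigma\|_{2\to s'}$. The third follows from $\operatorname{tr}[(G_\sigma^TG_\sigma)^2]\ge(kh/2)^2/h$. ∎

**Theorem 10.** *For $1\le s<2$, it is NP-hard to approximate the optimum of Problem 2 within any constant factor.*

*Proof.* We reduce from Theorem 2. The matrices of Lemma 4 depend only on $s$ and $R$, so they are constants of the reduction.

*The construction.* Give each vertex its own $k$ coordinates, for $m$ coordinates in all. For each edge $e=(u,v)$ and label $\sigma$, form a random symmetric matrix with $Z\sim\mathcal{MVG}_{k,k}(0,P_\sigma,P_{\pi_e(\sigma)})$ in block $(u,v)$, with $Z^T$ in block $(v,u)$, and with zeros elsewhere. Let $K_0$ be the sum of the covariances of these matrices.

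For $A\succeq0$ with diagonal blocks $A_u$, define
$$T(A)=\sum_{e=(u,v)}\sum_\sigma\operatorname{tr}(A_uP_\sigma)\operatorname{tr}(A_vP_{\pi_e(\sigma)}).$$
Each summand equals $\mathbb E|Z|_{A_u,A_v}^2$. Thus $\operatorname{tr}[K_0(A\otimes A)]\le4T(A)$ by the triangle inequality, and this trace equals $2T(A)$ when $A$ is block diagonal.

*The YES case.* If $\ell$ satisfies a third of the edges, then $A=\bigoplus_uH_{\ell(u)}$ is feasible and $T(A)\ge|E|/(3\cdot144^2)$.

*The NO case.* A feasible $A$ has all diagonal entries at most one. Hence $\sum_\sigma\operatorname{tr}(A_uP_\sigma)\le\operatorname{tr}(A_u)/k\le1$. Label the vertices independently, giving $u$ the label $\sigma$ with probability at least $\operatorname{tr}(A_uP_\sigma)$. The expected number of satisfied edges is at least $T(A)$, so $T(A)\le\eta|E|$.

*Scaling.* Set $K=K_0/(m^2\operatorname{tr}K_0)$. Every feasible $A$ satisfies $A\preceq mI$, so $\operatorname{tr}[K(A\otimes A)]\le1$. By Lemma 1(b), $U_K(A,A)$ lies between half of this trace and the trace itself. The optima in the two cases therefore differ by a factor $\Omega(1/\eta)$, with an absolute implied constant. ∎

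This completes the proof of Theorem 6.

## 6 Discussion and Future Works

### 6.1 The Origin of the Threshold at $s=4$

For a sum of vectors, the objective is $F_K(A)$, which is already concave. Lemma 3 then gives a ratio arbitrarily close to $\gamma_{s'}^2$ for every finite $s>2$. In the matrix problem, assigning a share $\theta$ of the budget to some features gives their pairwise products a precision proportional to $\theta^{2/p}$. This function is concave exactly when $s\le4$. For larger $s$, it rewards committing to a subset of the features, and Lemma 2 turns that choice into a labeling problem.

### 6.2 Other Conventions

The constant in Theorem 6 is proved for equi-modal noise and for adding or removing a record. The tractable range $2\le s\le4$ is unchanged if either convention is altered.

If a record is replaced, the squared sensitivity is the maximum of $(x^TAx)^2+(y^TAy)^2-2(x^TAy)^2$. This lies between $\nu_s(A)^2$ and $2\nu_s(A)^2$.

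If $A\ne B$ is allowed, the squared sensitivity is $\max_x(x^TAx)(x^TBx)$. Testing the maximizers of the two factors and their midpoint shows that it is at least $\nu_s(A)\nu_s(B)/81$. A feasible nonzero pair can thus be rescaled so that $\nu_s(A)=\nu_s(B)\le9$. Then $C=(A+B)/18$ is feasible for Problem 2, and $B\otimes A\preceq18^2\,C\otimes C$.

In each case the optimum changes by a bounded factor. The constant-factor algorithm and the gaps of Theorems 9 and 10 therefore carry over.

### 6.3 Open Directions

Our lower bounds are worst-case over $K$. They leave room for better algorithms under structural assumptions on the signal, such as a Kronecker-product $K$ in Problem 1. We also have not determined how fast the best ratio decays with the dimension outside the tractable range.

## 7 Conclusion

We have determined when max-PNR directional noise can be designed efficiently. Under a Schatten precision budget, the boundary is $1/p+1/q=1$, and the original problem of [1] lies on it and is tractable. For the covariance query under the exact privacy condition, constant-factor design is possible for $2\le s\le4$ and, unless P = NP, for no other $s$. Within that range, a concave allocation of precision along the standard basis comes arbitrarily close to the optimal ratio $\gamma_{s'}^4$.
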